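# Order-Value Fitting of Polynomials on Arbitrary Nodes: a Quasi-Polynomial Approximation Scheme and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-Value fitting selects the model whose $p$-th smallest absolute residual is least, so that the other observations are discarded as outliers. We consider univariate polynomials and rational functions of total degree at most $d$, with unconstrained coefficients. The global minimum is approximated, within $\varepsilon$ times the largest absolute response retained by the optimal fit, in time $2^{O(\log d\,\log^2(d/\varepsilon))}$ times a polynomial in the input length. The nodes and the number, position and size of the outliers are arbitrary. Neither $p$ nor the degree is relaxed. Under the Exponential Time Hypothesis, polynomial time is impossible for every fixed $\varepsilon<1/2$, even for polynomial models with responses in $\{0,1\}$.

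**Key words:** Order-Value Optimization, global optimization, least median of squares, polynomial fitting, approximation schemes.

## 1 Introduction

Let $(t_i,y_i)$, $i=1,\dots,m$, be pairs of rational numbers. The *nodes* $t_i$ need not be distinct. Let $\mathcal R$ be the set of quotients $P/Q$ of real polynomials with $\deg P\le d_1$, $\deg Q\le d_2$ and $Q(t_i)\ne0$ for all $i$. Polynomial models correspond to $d_2=0$. For $r\in\mathcal R$, let $\delta_p(r)$ be the $p$-th smallest of the numbers $|r(t_i)-y_i|$. We study the problem

$$\text{Minimize }\ \delta_p(r)\quad\text{s.t.}\quad r\in\mathcal R. \tag{1}$$

This is the least quantile criterion of Rousseeuw [16]. It is a case of the Order-Value Optimization (OVO) problem of Andreani, Dunder and Martínez [1], who proposed OVO as a filter that needs to know only how many outliers there are. Their experiment is the fit of a cubic to data with a block of wrong observations. Their Cauchy method is local, and for some values of $p$ it missed the global solution. The filtering property, however, belongs to the global solution, and the worst-case bounds known to us for computing it are exponential in the number of coefficients.

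Write $d=\max\{2,d_1+d_2\}$, and let $B$ be the length of the input, with $d_1,d_2$ in unary. We prove two results.

(1) Given $\varepsilon\in(0,1)$, a deterministic algorithm computes $r_1,\dots,r_m\in\mathcal R$ in time
$$B^{O(1)}\,2^{O(\log d\,\log^2(d/\varepsilon))}. \tag{2}$$
For every $r^*\in\mathcal R$, every $p$ and every set $S$ of $p$ observations, they satisfy
$$\delta_p(r_p)\le\max_{i\in S}|r^*(t_i)-y_i|+\varepsilon\max_{i\in S}|y_i|. \tag{3}$$
The observations outside $S$ do not enter the error bound, and they may be the large majority. No condition number of the nodes appears.

(2) Assume the Exponential Time Hypothesis (ETH), which says that 3-SAT in $n$ variables needs time $2^{\Omega(n)}$. Then, for any fixed $\varepsilon<1/2$, the guarantee (3) cannot be obtained in time $B^{o(\log B/\log\log B)}$, even if $d_2=0$.

The algorithm searches over zeros and poles instead of coefficients. A group of zeros acts on distant nodes only through a few moments, up to a small *relative* error. Relative errors are harmless in (1): the model is close to $y_i$ at a retained node, and its value at a discarded node is irrelevant, however large it is.

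Section 2 describes the algorithm and proves that it is correct. Section 3 constructs the auxiliary lists that it uses and establishes (2) and (3). Section 4 contains the lower bound. Earlier work is discussed in Section 5.

## 2 The algorithm

We solve a more general problem. Each index $i$ carries a bounded closed interval $J_i$ with rational endpoints and a rational weight $\omega_i\ge0$. These are counted in $B$. Define

$$\mathrm{OPT}=\max_{r\in\mathcal R}\ \sum\{\omega_i\mid r(t_i)\in J_i\},\qquad J_i^\varepsilon=\{\lambda u\mid u\in J_i,\ (1+\varepsilon)^{-1}\le\lambda\le1+\varepsilon\}.$$

We look for a model that collects weight $\mathrm{OPT}$ from the intervals $J_i^\varepsilon$.

Let $\eta$ be the largest power of two not exceeding $\varepsilon/(4d^2)$. For real $u,v$ and an integer $k\ge0$, write $u\sim_k v$ if $u=\lambda v$ for some $\lambda\in[(1+\eta)^{-k},(1+\eta)^k]$. This relation is symmetric. The indices add when two such relations are chained or multiplied.

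For functions, "$r\sim_k r'$ on $X$" means that $r(t_i)\sim_k r'(t_i)$ at every node $t_i\in X$. Put

$$\mathrm{val}_k(r,X)=\sum\{\omega_i\mid t_i\in X,\ r(t_i)\sim_{k+d+1}u\text{ for some }u\in J_i\}.$$

Then

$$r\sim_j r'\text{ on }X\quad\Longrightarrow\quad \mathrm{val}_{k+j}(r',X)\ge\mathrm{val}_k(r,X). \tag{4}$$

Let $\varphi_z(t)=t-z$ for real $z$, and $\varphi_z(t)=(t-z)(t-\bar z)$ for $\operatorname{Im}z>0$. A *factor at $z$* is either $\varphi_z$ or, provided that $z$ is not a node, $1/\varphi_z$. The *type* of a multiset of factors is the pair formed by the degrees of its numerator and denominator, without cancellation. A *product* is a multiset of factors whose type is componentwise at most $(d_1,d_2)$. It has at most $d$ factors and defines a member of $\mathcal R$. The empty product is $1$.

The first lemma makes the problem finite.

**Lemma 2.1.** *In time $(B/\eta)^{O(1)}$ one can compute a set $C\subset\mathbb Q$ and a set $Z$ of rational points of the closed upper half-plane, containing the nodes, with the following property. There are $c\in C$ and a product $F$ of factors at points of $Z$ such that $\mathrm{val}_0(cF,\mathbb R)\ge\mathrm{OPT}$.*

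*Proof.* Let $P/Q$ be optimal, let $S$ be the set of indices that it collects, and let $\sigma_i$ be the sign of $Q(t_i)$. The conditions

$$\sigma_iQ(t_i)\ge1\ \ (\text{all }i),\qquad (\min J_i)\,\sigma_iQ(t_i)\le\sigma_iP(t_i)\le(\max J_i)\,\sigma_iQ(t_i)\ \ (i\in S)$$

form a feasible linear system in the coefficients. So we may assume that these are rational numbers of length $B^{O(1)}$. If $P=0$, take $c=0$ and $F=1$.

Otherwise, apply Cauchy's root bounds to $P(t_i+\cdot)$ and $Q(t_i+\cdot)$. They give an integer $b=B^{O(1)}$, computable in advance, such that every nonzero distance between a root and a node lies in $[2^{-b},2^b]$. We take $b$ so large that this interval also contains $|c^*|$, where $c^*$ is the quotient of the leading coefficients.

Let $C$ consist of the numbers $2^e\eta a/8$, and $Z$ of the points $t_i+2^e\eta(a+a'\sqrt{-1})/8$. Here $e,a,a'$ are integers with $|e|\le b$, $|a|\le16/\eta$ and $0\le a'\le16/\eta$. Some $c\in C$ satisfies $c\sim_1c^*$.

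Roots at nodes already belong to $Z$. Let $z$ be any other root with $\operatorname{Im}z\ge0$, let $t_i$ be a nearest node, and let $2^e\le|z-t_i|<2^{e+1}$. Round both coordinates of $z-t_i$ upwards to multiples of $2^e\eta/8$. This gives $z'\in Z$, which is real exactly when $z$ is, with $|z'-z|\le(\eta/5)|z-t_j|$ for every node $t_j$. So $z'$ is not a node, and $\varphi_{z'}\sim_1\varphi_z$ on $\mathbb R$. Replacing all roots in this way, we obtain $cF\sim_{d+1}P/Q$ on $\mathbb R$. $\square$

From now on all factors are at points of $Z$, and $c,F$ are as in Lemma 2.1. They are not known to the algorithm. Let $h=1/(16d)$.

**Definition.** Let $I=[\alpha,\beta)$ have length $\ell$. A point $z$, or a factor at $z$, is

- *inner* for $I$ if $\alpha+h\ell\le\operatorname{Re}z\le\beta-h\ell$ and $\operatorname{Im}z\le\ell$;
- *outer* for $I$ if $\operatorname{dist}(\operatorname{Re}z,I)\ge h\ell$ or $\operatorname{Im}z\ge\ell/3$.

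A point may be both, or neither.

Let $I_0=[-2^{b'},2^{b'})$, where $b'\ge0$ is the least integer for which all points of $Z$ are inner. Let $3\ell_0$ be the least positive number that is an imaginary part, or a difference of real parts, of points of $Z$. For an interval $I$ of length $\ell$, let $\mu(I)$ be the largest power of two not exceeding $h\ell$.

Let $\mathcal I$ be the family of half-open intervals $I\subset I_0$ of length at least $\ell_0$ that have an inner point in $Z$ and whose endpoints are multiples of $\mu(I)$. Each point of $Z$ is inner for $O(d^2)$ members with a given $\mu$. Hence $|\mathcal I|=(B/\eta)^{O(1)}$. Moreover, $I_0\in\mathcal I$ and $I_0$ contains all nodes.

If $G$ is a sub-multiset of $F$, we denote by $F\setminus G$ the product of the remaining factors. A *cut* is a pair $(I,G)$, with $I\in\mathcal I$ and $G$ nonempty, such that the factors of $G$ are inner for $I$ and those of $F\setminus G$ are outer for $I$. A nonempty product is *elementary* if it has a single factor or if all its factors are at the same real point.

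The next lemma says that cuts can be taken apart.

**Lemma 2.2.** *Let $(I,G)$ be a cut, with $G$ not elementary. Then $G=G_1G_2$, where $(I_1,G_1)$ is a cut with $I_1\subset I$, and one of the following holds:*

*(a) $G_2$ is a single factor;*

*(b) $(I_2,G_2)$ is a cut for some $I_2\subset I$ disjoint from $I_1$.*

*Proof.* Replace $I$ by a shortest subinterval that still forms a cut with $G$, and let $\ell$ be its length. If a factor of $G$ has $\operatorname{Im}z\ge\ell/3$, it is also outer. Then (a) holds with this factor as $G_2$ and with $I_1=I$.

Otherwise, consider the multiples of $\mu(I)$ in the middle third of $I$. There are at least $1/(3h)-1>4d$ of them. Since $2h\ell<4\mu(I)$, at most four are at distance less than $h\ell$ from a given number. So one of them is at distance at least $h\ell$ from the real parts of all factors of $G$. Divide $I$ at that point into $I_1$ and $I_2$.

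Both pieces have length at least $\ell/3$. Each factor of $G$ is inner for the piece that contains its real part and outer for the other piece. The factors of $F\setminus G$ are outer for both. Since $G$ is not elementary, $\ell\ge3\ell_0$, so a piece that receives a factor belongs to $\mathcal I$. By the minimality of $I$, both pieces receive factors. This gives (b). $\square$

For every $I\in\mathcal I$, the algorithm uses a list $\mathcal V(I)$ of products and a list $\mathcal W(I)$ of members of $\mathcal R$. They are constructed in Section 3 and have these properties.

**(L1)** For every product $G$ of factors inner for $I$, some $V\in\mathcal V(I)$ has the type of $G$ and satisfies $V\sim_dG$ on $\mathbb R\setminus I$.

**(L2)** For every $c'\in C$ and every product $G$ of factors outer for $I$, some $W\in\mathcal W(I)$ satisfies $W\sim_dc'G$ on $I$.

**Algorithm 2.1**

Step 1. (Initialization) Let $\mathcal L_1$ be the list of all elementary products.

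Step 2. (Multiplication and pruning) For $n=2,\dots,d$, set $k=(2n-3)d$. Call *candidates* the products $U_1U_2$ with $U_1,U_2\in\mathcal L_{n-1}$. For each $I\in\mathcal I$, $V\in\mathcal V(I)$ and $W\in\mathcal W(I)$, solve by enumeration of the candidates

$$\text{Maximize }\ \mathrm{val}_k(UW,I)\quad\text{s.t.}\quad U\text{ has the type of }V,\quad U\sim_kV\text{ on }\mathbb R\setminus I. \tag{5}$$

Let $\mathcal L_n$ consist of $\mathcal L_{n-1}$ and one solution of each feasible problem (5).

Step 3. (Output) Among the functions $r=c'U$ with $c'\in C$ and $U\in\mathcal L_d\cup\{1\}$, return one that maximizes $\mathrm{val}_{2d(d-1)}(r,\mathbb R)$.

We now show that pruning always leaves an adequate substitute for each piece of $F$.

**Lemma 2.3.** *Let $(I,G)$ be a cut, where $G$ has $n$ factors. Put $W^*=c\,(F\setminus G)$ and $e_n=2d(n-1)$. Then some $U\in\mathcal L_n$ has the type of $G$ and satisfies*

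$$U\sim_{e_n}G\text{ on }\mathbb R\setminus I,\qquad \mathrm{val}_{e_n}(UW^*,I)\ge\mathrm{val}_0(cF,I).$$

*Proof.* We use induction on $n$. If $G$ is elementary, take $U=G$.

Otherwise, write $G=G_1G_2$ as in Lemma 2.2, with $n_1$ and $n_2$ factors. Let $U_1$ be given by the inductive hypothesis for $(I_1,G_1)$. In case (b), obtain $U_2$ in the same way. In case (a), take $U_2=G_2$ and $I_2=\emptyset$. Then $\hat U=U_1U_2$ is a candidate at stage $n$ and has the type of $G$. Put $e=e_{n_1}+e_{n_2}=2d(n-2)$.

Outside $I_1\cup I_2$ we have $\hat U\sim_eG$, and hence $\hat UW^*\sim_ecF$. On $I_1$ we have $U_2\sim_{e_{n_2}}G_2$. So, by (4) and the inductive hypothesis,

$$\mathrm{val}_e(\hat UW^*,I_1)\ge\mathrm{val}_{e_{n_1}}(U_1G_2W^*,I_1)\ge\mathrm{val}_0(cF,I_1).$$

The same argument applies to $I_2$. Adding over $I_1$, $I_2$ and the rest of $I$, we get

$$\mathrm{val}_e(\hat UW^*,I)\ge\mathrm{val}_0(cF,I). \tag{6}$$

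Choose $V$ for $G$ by (L1), and $W$ for $W^*$ by (L2). Since $k=e+d$, the candidate $\hat U$ is feasible in (5). Let $U$ be the solution that was kept. Outside $I$ we have $U\sim_kV\sim_dG$, and $k+d=e_n$. Finally, by (4) and the optimality of $U$,

$$\mathrm{val}_{k+d}(UW^*,I)\ge\mathrm{val}_k(UW,I)\ge\mathrm{val}_k(\hat UW,I)\ge\mathrm{val}_e(\hat UW^*,I).$$

The conclusion follows from (6). $\square$

**Theorem 2.1.** *The output $r$ of Algorithm 2.1 belongs to $\mathcal R$ and satisfies*

$$\sum\{\omega_i\mid r(t_i)\in J_i^\varepsilon\}\ge\mathrm{OPT}.$$

*Proof.* If $F=1$, then $cF$ is examined at Step 3. Otherwise, apply Lemma 2.3 to the cut $(I_0,F)$, for which $W^*=c$. In both cases $\mathrm{val}_{2d(d-1)}(r,\mathbb R)\ge\mathrm{OPT}$. It remains to observe that $2d(d-1)+d+1\le2d^2$ and that $(1+\eta)^{2d^2}\le\exp(\varepsilon/2)\le1+\varepsilon$. $\square$

## 3 Computing the auxiliary lists

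The cost of Algorithm 2.1 depends on the length of the lists. The following lemma is the reason why they can be short. For $s\in[-1,1]$, define

$$\rho(s)=(1+2h-|s|)/6.$$

**Lemma 3.1.** *Consider the functions on $[-1,1]$ of the form*

$$\Phi(s)=\sum_\nu\pm\ln|1-s/\zeta_\nu|,$$

*with at most $d$ terms, where $\zeta_\nu\in\mathbb C$ and $|s-\zeta_\nu|\ge\rho(s)$ for all $s\in[-1,1]$. They can be divided into $K=2^{O(\log d\,\log^2(d/\eta))}$ classes such that two functions of one class differ by at most $\eta/8$ on $[-1,1]$.*

*Proof.* The number $\rho(x)$ is proportional to the distance from $x$ to $\{\pm(1+2h)\}$. So $[-1,1]$ is covered by $O(\log(1/h))=O(\log d)$ intervals of the form $|s-x|\le\rho(x)/2$, with $x\in[-1,1]$. On one of them, put $u=(s-x)/\rho(x)$. Then $|u|\le1/2$ and

$$\Phi(s)=\sum_{j\ge0}a_ju^j,\qquad a_0=\Phi(x),\qquad a_j=\sum_\nu\mp\frac1j\operatorname{Re}\Big(\frac{\rho(x)}{\zeta_\nu-x}\Big)^j\quad(j\ge1).$$

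Thus $|a_j|\le d$ for $j\ge1$. Also $|a_0|\le3d/h$, because $\Phi(0)=0$ and $|\Phi'|\le d/\min\rho$.

Let $n=\lceil\log_2(32d/\eta)\rceil$. Classify $\Phi$ by the integers $\lfloor32a_j/\eta\rfloor$, $0\le j\le n$, on all the covering intervals. There are $(d/\eta)^{O(n\log d)}$ classes. Within a class, two functions differ by at most $\eta/16+2d\,2^{-n}\le\eta/8$. $\square$

**Lemma 3.2.** *For each $I\in\mathcal I$, lists satisfying (L1) and (L2) can be computed in time $(KB/\eta)^{O(1)}$.*

*Proof.* Make the increasing affine change of variable that carries $I$ to $[-1,1)$. It multiplies each product by a positive constant that depends only on its type.

An inner point $z$, and its conjugate, now satisfy $|\operatorname{Re}z|\le1-2h$ and $|z|\le3$. If $z\ne0$ and $s\in[-1,1]$, then

$$|s-1/z|=\frac{|1-sz|}{|z|}\ge\frac{1-|s|(1-2h)}3\ge\rho(s).$$

For $|t|\ge1$, a product of inner factors of type $(d',d'')$ therefore equals $t^{d'-d''}\exp\Phi(1/t)$, with $\Phi$ as in Lemma 3.1. Since $\ln(1+\eta)\ge\eta/2$, these products fall into at most $(d+1)^2K$ classes. The members of a class have the same type and are $\sim_1$ to each other on $\mathbb R\setminus I$.

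An outer point satisfies $|\operatorname{Re}z|\ge1+2h$ or $\operatorname{Im}z\ge2/3$, so $|s-z|\ge\rho(s)$ on $[-1,1]$. On that interval, a product $G$ of outer factors equals $G(0)\exp\Phi(t)$, again with $\Phi$ as in Lemma 3.1. The value $G(0)$ is a nonzero rational number of length $(B/\eta)^{O(1)}$. Classify $G$ by its type, the class of $\Phi$, the sign of $G(0)$ and $\lfloor(8/\eta)\ln|G(0)|\rfloor$. This gives $K(B/\eta)^{O(1)}$ classes, whose members are $\sim_1$ to each other on $I$.

To compute $\mathcal V(I)$, start from the list $\{1\}$ and repeat the following round $d$ times.

1. Add all products obtained by appending one inner factor to a member of the list.
2. Retain a maximal sublist in which no two members of the same type are $\sim_1$ on $\mathbb R\setminus I$.

Each round leaves at most one member of each class. By induction, after $j$ rounds every product of at most $j$ inner factors is $\sim_j$, on $\mathbb R\setminus I$, to a member of the same type. This proves (L1).

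For $\mathcal W(I)$, do the same with outer factors and the nodes in $I$. Then multiply the final list by all constants in $C$. $\square$

The series of Lemma 3.1 is used only to bound the lists. The algorithm itself evaluates products at the nodes and compares rational numbers.

**Theorem 3.1.** *Algorithm 2.1, including the computation of the lists, runs within the time bound (2).*

*Proof.* By Lemma 3.2, each stage has $(KB/\eta)^{O(1)}$ problems (5), and each of them adds at most one product. Hence every $\mathcal L_n$, and every set of candidates, has $(KB/\eta)^{O(1)}$ members. A product has at most $d$ factors at points of $Z$, so all evaluations and comparisons can be done exactly in time $(B/\eta)^{O(1)}$. Finally, $1/\eta<8d^2/\varepsilon$. $\square$

We can now prove the main result on problem (1).

**Theorem 3.2.** *Given rational data and $\varepsilon\in(0,1)$, models $r_1,\dots,r_m\in\mathcal R$ can be computed deterministically in time (2) so that (3) holds for every $p$, every $r^*\in\mathcal R$ and every set $S$ of $p$ observations.*

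*Proof.* We may assume that $1/\varepsilon$ is an integer. For every $Y\in\{|y_1|,\dots,|y_m|\}$ and every multiple $\delta$ of $\varepsilon Y/2$ in $[0,Y]$, run Algorithm 2.1 with accuracy $\varepsilon/4$ and

$$J_i=[y_i-\delta,y_i+\delta],\qquad \omega_i=1\text{ if }|y_i|\le Y,\qquad \omega_i=0\text{ otherwise}.$$

Let $r_p$ minimize $\delta_p$ among these $O(m/\varepsilon)$ outputs.

Given $r^*$ and $S$, put $Y=\max_S|y_i|$ and $\delta^*=\max_S|r^*(t_i)-y_i|$. Replacing $r^*$ by zero if necessary, we may assume that $\delta^*\le Y$. One of the runs uses this $Y$ and some $\delta\in[\delta^*,\delta^*+\varepsilon Y/2]$. In that run $\mathrm{OPT}\ge p$. By Theorem 2.1, its output has $p$ residuals not exceeding

$$\delta+(\varepsilon/4)(Y+\delta)\le\delta^*+\varepsilon Y.\qquad\square$$

Suppose that the responses retained by an optimal fit are at most $\Gamma\ge1$ times the optimal value of (1) in absolute value. Then accuracy $\varepsilon/\Gamma$ gives the optimal value within a factor $1+\varepsilon$. The time is quasi-polynomial as long as $\Gamma/\varepsilon$ is.

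Two further consequences hold when $|y_i|\le1$.

*Other losses.* Let $\psi(u)=\sum_ja_j\mathbf 1[u>\tau_j]$, with rational $a_j\ge0$ and $\tau_j\in[0,1]$ given in the input. Give observation $i$ the intervals $[y_i-\tau_j,y_i+\tau_j]$ with weights $a_j$, and use accuracy $\varepsilon/2$. The output satisfies

$$\sum_i\psi(|r(t_i)-y_i|-\varepsilon)\le\min_{r^*\in\mathcal R}\sum_i\psi(|r^*(t_i)-y_i|).$$

*Random data.* For polynomials $P$ of degree at most $d$, the sets $\{(t,y):|P(t)-y|\le\tau\}$ have VC dimension $O(d)$. Take $O(d/\gamma^2)$ independent observations from any distribution on rational pairs with $|y|\le1$, and use a single threshold $\tau\le1$. By uniform convergence, with probability at least $0.99$ the output $P$ has degree at most $d$ and satisfies

$$\Pr(|P(t)-y|>\tau+\varepsilon)\le\inf_{\deg P^*\le d}\Pr(|P^*(t)-y|>\tau)+\gamma.$$

## 4 A lower bound

In this section $d_2=0$ and all responses are $0$ or $1$. The constant $1/2$ has all residuals equal to $1/2$. We show that, under ETH, polynomial time does not suffice to do appreciably better, even when a nearly perfect fit of $p$ observations exists. Fix $\theta\in(0,1/4)$.

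We start from a system of at most $N$ equations in $x\in\{0,1\}^N$, each stating that a sum of two or three unknowns equals $1$. Under ETH, solvability cannot be decided in time $2^{o(N)}$. Indeed, by [14] ETH excludes time $2^{o(n)}$ for 3-SAT with $n$ clauses. A clause $a\vee b\vee c$ is expressed, with new unknowns, by

$$\bar a+u+v=1,\qquad b+v+w=1,\qquad \bar c+w+z=1,$$

and a negation by $a+\bar a=1$.

Let $L=\lceil\sqrt{N/\log N}\rceil$. Divide the equations into $L$ groups of nearly equal size, and combine those of each group as digits in base 4. There are no carries, so we get an equivalent system

$$\sum_{v=1}^NA_{lv}x_v=\beta_l,\qquad l=0,\dots,L, \tag{7}$$

with integer data in $[0,4^{\lceil N/L\rceil}]$. The row $l=0$ is identically zero and is added for convenience.

We call a quantity *moderate* if its absolute value is $2^{O(\sqrt{N\log N})}$. The data of (7) are moderate, and so is $N^{O(L)}$. We assume throughout that $N$ is large.

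The first step writes the columns of (7) as logarithms of rational functions. For a small $\kappa>0$ and $o=(v-1)(L+3)$, *block $v$* consists of the following *sites*:

- the first site $o+1$;
- the $L+1$ pairs $s_j,\ s_j+\kappa$, where $s_j=o+2+j$ and $0\le j\le L$;
- the last site $o+L+3$.

**Lemma 4.1.** *In moderate time one can compute a power of two $\kappa\le N^{-3}$, with $1/\kappa$ moderate, and moderate integers $\Delta_s$ with the following properties. In each block, $\Delta_s$ is $1$ at the first site, $-1$ at the last site, and even elsewhere. The $\Delta_s$ of a block add up to zero, and*

$$\Big|\sum_{s\text{ in block }v}\Delta_s\log_2(s+l)-NA_{lv}\Big|\le N^{-2},\qquad l=0,\dots,L.$$

*Proof.* Fix $v$ and put

$$b_l=NA_{lv}\ln2-\ln\frac{o+1+l}{o+L+3+l},\qquad \pi(t)=\prod_{j=0}^L(s_j+t).$$

Let $g$ be the polynomial of degree at most $L$ with $g(l)=b_l\pi(l)$ for $l=0,\dots,L$. Let $c_j=g(-s_j)/\pi'(-s_j)$. By partial fractions, $\sum_jc_j/(s_j+l)=b_l$. All the points involved are integers of size $O(N^2)$, so Lagrange's formula gives $|c_j|\le N^{O(L)}\max_l|b_l|$, which is moderate.

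Let $\Delta_{s_j+\kappa}=-\Delta_{s_j}$ be an even integer within $2$ of $c_j/\kappa$. In natural logarithms, this pair contributes

$$\Delta_{s_j+\kappa}\ln\Big(1+\frac\kappa{s_j+l}\Big)=\frac{c_j}{s_j+l}+O\big(\kappa(|c_j|+1)\big).$$

A sufficiently large moderate value of $1/\kappa$, common to all blocks, gives the result. The $c_j$ need only be computed to accuracy $\kappa$. $\square$

Let $M\ge\max_s|\Delta_s|+2$ be even and moderate. For $a\in\{0,1\}$, put $n_s^a=M+a\Delta_s\in[2,2M]$. For $x\in\{0,1\}^N$, define

$$\Pi_x(t)=\prod_v\ \prod_{s\text{ in block }v}(s-t)^{n_s^{x_v}}.$$

The degree $D$ of $\Pi_x$ is moderate and does not depend on $x$. By Lemma 4.1,

$$\Big|\log_2\frac{\Pi_x(-l)}{\Pi_0(-l)}-N\sum_vA_{lv}x_v\Big|\le\frac1N. \tag{8}$$

Next we force a polynomial to resemble some $\Pi_x$. The magnitude at a site will determine the number of nearby zeros, and the sign will carry $x_v$ along the block.

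Let $T$ consist of the sites and the points $0,-1,\dots,-L$. Put $E=3D\log_2(1/\kappa)$ and $H=10E$. Distances between distinct points of $T$ lie in $[\kappa,1/\kappa]$. Hence a product of at most $D$ such distances lies in $[2^{-E/3},2^{E/3}]$. Note also that $2M\le E/3$.

Attach to each site $s$ the following points.

- *Ordinary points:* $s+2^{-H}(1+j/(2M))$, for $0\le j<2M$.
- *Keys of kind $a\in\{0,1\}$:* $s\pm2^{-H(8M+1-n_s^a)}\xi$, where $\xi=2^e(1+j/N)$ with integers $|e|\le E$ and $0\le j<N$. The sign is minus if $a=1$ and $s$ is not the first site of its block. It is plus otherwise.

These points are distinct, and they form a set $X$ disjoint from $T$. Define the targets

$$\lambda_s=2^{-8MH}\ \text{ at each site }s,\qquad \lambda_{-l}=2^{N\beta_l}\,\Pi_0(-l).$$

For $X'\subset X$, write $q_{X'}(t)=\prod_{z\in X'}(z-t)$.

**Lemma 4.2.**

*(a) If (7) is solvable, some $X'\subset X$ with $|X'|=D$ satisfies $q_{X'}(t)/\lambda_t=1+O(1/N)$ for all $t\in T$.*

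*(b) If some $X'\subset X$ with $|X'|=D$ and some real $c$ satisfy $c\,q_{X'}(t)/\lambda_t\in[\theta,3]$ for all $t\in T$, then (7) is solvable.*

*Proof.* Every point of $X$ is within $2^{1-H}$ of its site. When evaluating $q_{X'}$ at $t\in T$, we may therefore replace the points attached to sites other than $t$ by those sites. The relative error is $O(D2^{-H}/\kappa)=o(1/N)$.

(a) Let $x$ be a solution. At each site $s$ of block $v$, take $n_s^{x_v}-1$ ordinary points and one key of kind $x_v$. At the points $-l$, the assertion follows from (8).

Each block receives an even number of points. The number received by the sites to the left of $s$ is even if $s$ is the first site of its block, and has the parity of $x_v$ otherwise. Counting the key of $s$, the number of chosen points to the left of $s$ is always even. So $q_{X'}(s)>0$.

Up to the error above, $q_{X'}(s)/\lambda_s$ is the parameter $\xi$ of the key of $s$ multiplied by a number in $[2^{-E},2^E]$. That number does not depend on the parameters of the keys. We can therefore choose $\xi$ so that the product lies in $[1,1+1/N]$.

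(b) The condition at $t=0$ gives $c>0$ and $|\log_2c|\le2E/3+O(1)$. Let $R_s$ be the product of the distances from a site $s$ to the points of $X'$ attached to it. The condition at $s$ then gives

$$|\log_2R_s+8MH|\le2E. \tag{9}$$

With no key we would have $R_s\ge2^{-2MH}$, and with two or more keys $R_s\le2^{-12MH}$. So there is exactly one key, say of kind $a_s$. If it is accompanied by $j$ ordinary points, then

$$|\log_2R_s+H(8M+1-n_s^{a_s}+j)|\le2E.$$

Since $H>4E$, comparison with (9) gives $j+1=n_s^{a_s}$. Thus $s$ receives exactly $n_s^{a_s}$ points.

Let $x_v$ be the kind of the key at the first site of block $v$. We claim that $a_s=x_v$ throughout the block, and prove it from left to right. Let $s$ be a later site of block $v$, and suppose that the claim holds at all sites to its left. The number of points attached to those sites then has the parity of $x_v$. Since $q_{X'}(s)>0$, the key of $s$ lies to the left of $s$ exactly when $x_v=1$. So $a_s=x_v$.

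Consequently $q_{X'}(-l)=(1+o(1))\Pi_x(-l)$. Divide the condition at $-l$ by the condition at $0$ and use (8). We obtain

$$N\Big|\sum_vA_{lv}x_v-\beta_l\Big|\le\log_2(3/\theta)+o(1).$$

The expression inside the absolute value is an integer, so it vanishes for large $N$. $\square$

The last step converts these conditions into observations.

**Theorem 4.1.** *Assume ETH and fix $\theta\in(0,1/4)$. Consider problem (1) with $d_2=0$ and all $y_i\in\{0,1\}$. No algorithm running in time $B^{o(\log B/\log\log B)}$ distinguishes the instances of optimal value at most $\theta$ from those of optimal value greater than $1/2-\theta$.*

*Proof.* Let $n=|T|$. For a small $\gamma>0$ and $t\in T$, put

$$t^\gamma=t-\frac{\gamma}{\lambda_t\prod_{t'\in T,\,t'\ne t}(t-t')},\qquad \Psi(u)=\prod_{t\in T}(u-t^\gamma).$$

Then $\lambda_t\Psi(t)/\gamma=1+O(\gamma)$ for $t\in T$. In this proof, the constants in $O(\gamma)$ and $O(1)$ depend on $X$, $T$ and the targets, but not on $\gamma$ or on the polynomial under consideration. They come from Lagrange's formula on a moderate number of rational points of moderate length, so their logarithms have a moderate bound. Thus a number $\gamma$ of moderate length makes all the $O(\gamma)$ terms below smaller than $\theta/4$.

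The observations are:

- $(z,0)$, once for each $z\in X$;
- $(t,1)$ and $(t^\gamma,0)$, each repeated $|X|+1$ times, for each $t\in T$.

Set $d_1=D+n$ and $p=2n(|X|+1)+D$.

If (7) is solvable, take $X'$ from Lemma 4.2(a). The polynomial $\Psi q_{X'}/\gamma$ vanishes on $X'$ and at all the $t^\gamma$. On $T$ it is within $\theta$ of $1$. So the optimal value is at most $\theta$.

Conversely, suppose that $\deg P\le D+n$ and $\delta_p(P)\le1/2-\theta$. By the choice of $p$, this residual bound holds at all the repeated observations and on some $X'\subset X$ with $|X'|=D$. Write

$$P=\Psi q/\gamma+g,\qquad \deg q\le D,\quad \deg g<n.$$

The polynomial $g$ interpolates $P$ at the points $t^\gamma$. Hence $|g|\le1/2-\theta+O(\gamma)$ on $T$, and $g=O(1)$ on $X$. Since $P(t)\in[1/2+\theta,\,3/2-\theta]$ on $T$, it follows that

$$2\theta-O(\gamma)\le q(t)/\lambda_t\le2+O(\gamma),\qquad t\in T.$$

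On $X'$, the polynomial $\Psi$ is bounded away from zero, so $q=O(\gamma)$ there. The remainder of $q$ on division by $q_{X'}$ interpolates these values. Therefore $q(t)/\lambda_t=c\,q_{X'}(t)/\lambda_t+O(\gamma)$ on $T$ for some constant $c$. By Lemma 4.2(b), the system (7) is solvable.

The instance is constructed in moderate time, so $\log B=O(\sqrt{N\log N})$. An algorithm as in the statement would decide (7) in time $2^{o(N)}$. $\square$

Given $\varepsilon<1/2$, choose $\theta$ with $2\theta+\varepsilon\le1/2$. A model satisfying (3) distinguishes the two cases of Theorem 4.1. This proves the second result announced in the introduction.

## 5 Conclusions

For univariate polynomial and rational models, global Order-Value fitting admits a quasi-polynomial approximation scheme on arbitrary data. Under ETH it admits no polynomial one. For fixed $\varepsilon<1/2$, the logarithm of the required time lies between the orders $\log^2B/\log\log B$ and $\log^3B$. We have not closed this gap.

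The scheme depends on the factorization of the model. For general linear models no such scheme exists under ETH. To see this, take as observations the equations at the start of Section 4, together with $x_v=0$ and $x_v=1$ for each $v$, and discard $N$ observations. The optimal value is $0$ if the system is solvable and at least $1/4$ otherwise.

Earlier global methods for the least quantile criterion treat general linear models. The algorithms of Stromberg [17] and of Erickson, Har-Peled and Mount [7] take time $m^{\Theta(d)}$. Bertsimas and Mazumder [4] use mixed integer programming.

Polynomial fitting with both noise and outliers was studied by Arora and Khot [3], Guruswami and Zuckerman [12], and Kane, Karmalkar and Price [15]. The algorithm of [15] runs in polynomial time and recovers the polynomial uniformly on an interval. It requires well-spread nodes, with outliers in the minority in every cell of a Chebyshev partition. This excludes a long block of wrong observations. Theorem 3.2 needs no such hypothesis, but its conclusion concerns the residuals and not uniform recovery.

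For noiseless data, the decoder of Guruswami and Sudan [11] applies when $p>\sqrt{md}$. For general $p$, exact polynomial fitting is NP-hard, as shown by Goldreich, Rubinfeld and Sudan [9]. So the additive term in (3) cannot be dropped unless NP has quasi-polynomial algorithms.

Several ingredients of the proofs come from other settings.

- Summarizing distant zeros by moments is the principle of the fast multipole method of Greengard and Rokhlin [10], applied to polynomial interpolation by Dutt, Gu and Rokhlin [6]. Lemma 3.1 is a multiscale form of the classical entropy bound for analytic functions.
- Daskalakis and Papadimitriou [5] combined moment matching with dynamic programming to construct small covers of sums of indicators.
- Dynamic programming over geometric regions with short boundary descriptions follows Arora [2]. The thinning of lists is in the tradition of Ibarra and Kim [13].
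- Encoding subset sums in the choice of interpolation points goes back to [9]. Gandikota, Ghazi and Grigorescu [8] extended it to several moments. Those reductions concern exact agreement, whereas Theorem 4.1 holds at constant accuracy.

Algorithm 2.1 establishes a complexity bound and is not proposed as a practical replacement for local methods. It does not handle bounds on the coefficients or models in several variables.
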